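# Distributed Time-Varying Coverage Control without Jacobian Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely robots with speed limit $v$ can follow a centroidal Voronoi tessellation (CVT) of a time-varying density when the Jacobian of the centroid error may be singular. We analyze a saturated Lloyd law that uses one round of 1-hop communication per period $h$ and avoids collisions from every interior configuration of distinct points. Suppose that the domain is compact, convex and semialgebraic, and that the density ranges over a compact, positive, analytic family with finitely many parameters. If the parameter signal has $k$ bounded derivatives, the error exceeds a tolerance $\delta\in[Cvh,1]$ during a fraction $O(1/(v\delta^{1/k}))$ of the time. If the signal comes from an analytic exosystem, the fraction is $O(1/v)$, and with continuous communication the robots are exactly at a CVT for the rest of the time. Examples with two robots in the plane show that no controller with the same speed limit improves either order in the worst case. Finally, if the Jacobian is continuous and invertible along a trajectory of the standard centralized controller, and that trajectory is strictly within the speed limit, a 2-hop sliding-mode law reproduces it exactly.

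## I. Introduction

In coverage control, mobile agents divide a region among themselves and position themselves according to a density of demand. For a fixed density, Lloyd's algorithm leads the agents to the centroids of their Voronoi cells using only local information [1]. For a changing density, the usual approach differentiates the centroid equations and solves for the velocities, which requires an invertible Jacobian. However, the coverage cost is nonconvex, and the configuration being followed can degenerate and disappear. This paper determines what tracking accuracy remains possible in that case and shows that a 1-hop algorithm attains it.

*Background.* Lee, Diaz-Mercado and Egerstedt [2] proposed the centralized law TVD-C and distributed approximations of it. Our starting point is the theorem of Bao, Cortés and Martínez [3, Thm. 4.1]. Assuming that the Jacobian has a locally Lipschitz inverse, it states that a 2-hop singularly perturbed algorithm stays within $O(\epsilon)$ of TVD-C, where $\epsilon$ is the time scale of communication.

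Gradient laws with feedforward terms, such as [4], are distributed, but their guarantees need restrictive conditions; see the discussion in [6]. Lin, Notomista and Egerstedt [5] prove asymptotic tracking with local quadratic programs, provided that these remain solvable along a trajectory defined for all time. Keene, Manzie, Chapman and Dower [6] treat densities transported by a known diffeomorphism and track the images of static CVTs. They describe the general decentralized problem as open and single out saddle-node bifurcations as an obstacle. For general nonconvex energies, the infinite-gain limit of the gradient flow is studied in [7], [8], where it is described as a curve of critical points with jumps.

Saturated and normalized gradient laws are classical [1], [9], [10], and our contribution lies in the guarantees. The analysis builds on Kurdyka's desingularization argument [11] and on the talweg integrability argument of Daniilidis and Drusvyatskiy [12]. Definability of the static coverage cost was exploited in [13]. Passing from tame to smooth data through Taylor polynomials is an idea of Yomdin [14]. Our lower bounds embed the Stoner–Wohlfarth model of hysteresis [15] in a coverage problem.

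*Statement of Contributions.* Theorem IV.1 gives tracking bounds that are uniform in time and in the initial configuration and need no invertibility or feasibility hypothesis. They cover sampled communication, and the algorithm does not use the time derivative of the density. The bounds take three forms: one for general positive bounded densities with bounded rate of change, and two sharper ones for analytic families driven by smooth signals or by analytic exosystems.

These bounds control the fraction of time during which the error is large. Theorem V.1 shows, for two agents in the plane, that all three orders are optimal and that the error cannot be made small at all times.

Section VI returns to the invertibility hypothesis, with continuously differentiable masses and centroids. If it holds along a TVD-C trajectory strictly within the speed limit, the $O(\epsilon)$ error of [3] can be replaced by zero. It never holds at all configurations when there are at least two agents in dimension at least two.

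## II. Preliminaries

We fix notation and list the facts from o-minimal geometry that we use.

*Voronoi Cells.* We write $\|\cdot\|$ for the Euclidean norm and $|A|$ for the Lebesgue measure of a set $A$. Let $\mathrm{Sgn}(y)=\{y/\|y\|\}$ for $y\ne0$, and let $\mathrm{Sgn}(0)$ be the closed unit ball.

The domain $Q\subset\mathbb R^d$ is compact, convex and semialgebraic, with nonempty interior and diameter $D$. Polytopes and balls are examples. Let $X$ be the set of configurations $p=(p_1,\dots,p_n)$ of distinct points in the interior of $Q$. The cell of agent $i$ is
$$V_i(p)=\{q\in Q:\|q-p_i\|\le\|q-p_j\|\ \text{for all } j\}.$$
Two agents are Delaunay (1-hop) neighbors if their cells meet.

*Definable Functions.* "Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [16], [17]. It contains all semialgebraic sets and all restrictions of analytic functions to compact semialgebraic subsets of their domains. It is closed under composition, suprema, infima, limits and differentiation. A family is definable if it is jointly definable in its argument and its parameter. Facts (D1)–(D3) are in [16], [17], and (D4) follows from [18, Thm. 1.3].

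**(D1)** From a definable family of nonempty sets one can select one point of each set, definably in the parameter.

**(D2)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable real function of one variable is piecewise $C^1$ and monotone. In a definable family the number of pieces is bounded. Consequently, $\int\|\dot z\|$ is bounded over every uniformly bounded definable family of curves $z$.

**(D3)** Let $\Psi:(0,1)\times\mathbb R\to\mathbb R$ be definable, and let $\mathcal N\subset(0,1)\times\mathbb R$ be definable with finite vertical sections. Up to finitely many points, $(0,1)$ splits into finitely many open intervals $I$ with the following property. There are definable $C^1$ functions $\sigma_1<\dots<\sigma_b$ on $I$ whose graphs contain the part of $\mathcal N$ over $I$, such that $\Psi$ is $C^1$ off the graphs and each $\Psi(t,\sigma_j(t))$ is $C^1$. In a definable family these data are definable in the parameter and bounded in number.

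**(D4)** If $f(q,a)$ is bounded and globally subanalytic, then $a\mapsto\int_Qf(q,a)\,dq$ is definable.

## III. Problem Statement

Throughout, the density $\phi$ and its derivative $\partial_t\phi$ are continuous on $Q\times\mathbb R_{\ge0}$, and
$$0<\phi_-\le\phi\le\phi_+,\qquad|\partial_t\phi|\le L. \tag{1}$$
Put $\bar m=\phi_+|Q|$. The coverage cost, the masses and the centroids are
$$H(p,t)=\int_Q\min_i\|q-p_i\|^2\phi(q,t)\,dq,\qquad m_i=\int_{V_i}\phi\,dq,\qquad c_i=\frac1{m_i}\int_{V_i}q\,\phi\,dq .$$
The function $H$ is $C^1$ on $X\times\mathbb R_{\ge0}$, and $G=\nabla_pH$ has components $G_i=2m_i(p_i-c_i)$ [1]. A configuration is a CVT if $p=c(p,t)$, or equivalently if $G=0$.

When $c$ is differentiable, put $M=I-\partial c/\partial p$. The law TVD-C, with gain $\kappa>0$, is
$$M\dot p=-\kappa(p-c)+\partial_tc. \tag{2}$$
The hypothesis of [3, Thm. 4.1] is that $M$ is invertible with locally Lipschitz inverse. Without assuming anything about $M$, we want to bound the measure of the set
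$$\mathcal T_\delta=\{t\ge0:e(t)>\delta\},\qquad\text{where } e(t)=\|p(t)-c(p(t),t)\| .$$

We also consider densities of the form $\phi(q,t)=F(q,\theta(t))$. Here $\theta(t)$ stays in a compact set $\Theta\subset\mathbb R^r$, and $F$ is positive and real analytic near $Q\times\Theta$. We call such a density

- *$C^k$-driven* if $\theta$ is $C^k$ and $\|\theta^{(j)}\|\le L_\theta$ for $1\le j\le k$;
- *exosystem-driven* if $\dot\theta=\Xi(\theta)$ for a vector field $\Xi$ that is real analytic near $\Theta$.

Both kinds satisfy (1).

**Example III.1.** A Gaussian mixture is $C^k$-driven if its positive weights, means and positive definite covariances range over compact sets and have $k$ bounded continuous derivatives. These signals are otherwise arbitrary, so they may be commands from an operator. Every positive density that is analytic near $Q\times\mathbb R$ and periodic in time is exosystem-driven, with $\Theta$ a circle. This includes the four densities simulated in [3]. •

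## IV. Time-Varying Coverage Control via Saturated Lloyd Dynamics

### A. Algorithm and Main Result

Fix a speed limit $v\ge1$ and a communication period $h\ge0$. For $h>0$, agent $i$ uses
$$\dot p_i(t)=-\frac{G_i(p(\ell h),\ell h)}{\max\{\|G_i(p(\ell h),\ell h)\|/v,\ 4\bar mh\}},\qquad t\in[\ell h,(\ell+1)h),\quad \ell=0,1,\dots \tag{3a}$$
For $h=0$, it uses
$$\dot p_i\in-v\,\mathrm{Sgn}(p_i-c_i). \tag{3b}$$
A solution of (3b) is an absolutely continuous curve that satisfies the inclusion almost everywhere. It need not be unique, and our results hold for every solution. To evaluate (3), an agent needs only the positions of its 1-hop neighbors, the current density on its own cell, and the constant $\bar m$.

**Theorem IV.1.** *Assume (1). From every $p(0)\in X$, the dynamics (3) has a solution, and every maximal solution is defined and stays in $X$ for all $t\ge0$.*

*There is a constant $C$ such that the following bounds hold for all $v\ge1$ and $h\ge0$, every solution, every $\delta\in[Cvh,1]$, and every interval $J\subset\mathbb R_{\ge0}$ of length one.*

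1. *If $\delta>0$, then $|\mathcal T_\delta\cap J|\le C/(v\delta)$.*
2. *If $\phi$ is $C^k$-driven and $\delta>0$, then $|\mathcal T_\delta\cap J|\le C/(v\delta^{1/k})$.*
3. *If $\phi$ is exosystem-driven, then $|\mathcal T_\delta\cap J|\le C/v$. If also $h=0$, then $p(t)=c(p(t),t)$ on $J$ outside at most $C$ intervals of total length at most $C/v$.*

*The constant depends only on $Q,n,\phi_\pm,L$, together with $F,\Theta,k,L_\theta$ in item 2 and $F,\Theta,\Xi$ in item 3.*

The period $h$ plays the role of $\epsilon$ in [3]. For fixed $v$, item 3 gives an error $O(h)$ outside a fraction $C/v$ of the time. For $h=0$, item 2 gives an error $O(v^{-k})$ outside any prescribed positive fraction of the time, although the algorithm does not depend on $k$.

The proof uses two lemmas on the closed loop and a proposition on definable energies. The geometric constants $\chi,r_0,\gamma_0,K_0$ below come from Lemma A.1 in the Appendix.

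### B. Collision Avoidance and Descent

**Lemma IV.2.** *Let $T<\infty$ and let $p:[0,T)\to X$ be Lipschitz. Suppose that, for almost every $t$, the velocity $\dot p_i$ is a nonnegative multiple of $c_i-p_i$ whenever $p_i\ne c_i$. Then $p^*=\lim_{t\to T}p(t)$ belongs to $X$.*

*Proof.* Let $q^*$ be one of the points of $p^*$ and put $\mathcal I=\{i:p_i^*=q^*\}$. Take $R>0$ with $\|p_j^*-q^*\|>3R$ for all $j\notin\mathcal I$. We use the following observation, valid for $t$ near $T$. If $\nu$ is a unit vector, $i$ maximizes $\langle p_i,\nu\rangle$ over $\mathcal I$, and $p_i+R\nu\in Q$, then
$$p_i+R\nu\in V_i. \tag{4}$$
Indeed, every agent is at distance at least $R$ from this point.

Suppose first that $q^*\in\partial Q$. Let $\mathcal K$ be the open convex cone generated by $\operatorname{int}Q-q^*$, and let $\mathcal K^*$ be its dual cone. These cones meet. Otherwise some $w\neq0$ would satisfy $\langle w,\cdot\rangle\ge0$ on $\mathcal K$ and $\langle w,\cdot\rangle\le0$ on $\mathcal K^*$, giving $w\in\mathcal K^*$ and $\|w\|^2\le0$.

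Choose a unit vector $\nu\in\mathcal K\cap\mathcal K^*$, and shrink $R$ so that $q^*+R\nu\in\operatorname{int}Q$. The function $l(q)=\langle q-q^*,\nu\rangle$ is nonnegative on $Q$ and positive in its interior. For $t$ near $T$ and a maximizing $i\in\mathcal I$, (4) and Lemma A.1(a) give $l(c_i)\ge\chi R>l(p_i)$. Hence $\langle\dot p_i,\nu\rangle\ge0$. So $\max_{i\in\mathcal I}l(p_i)$ is positive and nondecreasing near $T$, although it tends to zero. This is a contradiction.

Suppose next that $q^*\in\operatorname{int}Q$ and that $\mathcal I$ has at least two elements. Shrink $R$ so that the ball of radius $2R$ about $q^*$ lies in $Q$. Let $i,j\in\mathcal I$ realize the diameter of this cluster, and put $\nu=(p_i-p_j)/\|p_i-p_j\|$. Then $i$ maximizes $\langle p_i,\nu\rangle$ over $\mathcal I$.

The function $l(q)=\langle q-(p_i+p_j)/2,\nu\rangle$ is nonnegative on $V_i$. As before, $l(c_i)\ge\chi R>l(p_i)$ near $T$, so $\langle\dot p_i,\nu\rangle\ge0$. By symmetry $\langle\dot p_j,\nu\rangle\le0$. Thus the diameter is positive and nondecreasing near $T$, again a contradiction. ∎

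**Lemma IV.3.** *There are constants $K\ge1$ and $\zeta>0$, independent of $v$ and $h$, with the following property. Along every solution of (3) in $X$, with $\gamma=\|G(p(t),t)\|$, for almost every $t$,*
$$\langle G,\dot p\rangle\le Kh,\qquad\text{and}\qquad\langle G,\dot p\rangle\le-\zeta v\gamma\quad\text{if }\gamma>Kvh. \tag{5}$$

*Proof.* For $h=0$ we have $\langle G,\dot p\rangle=-v\sum_i\|G_i\|\le-v\gamma$.

Let $h>0$ and $t\in(\ell h,(\ell+1)h)$. Write $u=\dot p$, $\hat G=G(p(\ell h),\ell h)$ and
$$P=-\langle\hat G,u\rangle=\sum_i\|\hat G_i\|\,\|u_i\|.$$
By (3a), $4\bar mh\|u_i\|\le\|\hat G_i\|$, so $4\bar mh\|u\|^2\le P$.

For each $q$, the function $\min_i\|q-p_i\|^2-\|p\|^2$ is a minimum of concave functions of $p$. Hence $H(p,\ell h)-\bar m\|p\|^2$ is concave in $p$, and
$$\langle G(p(t),\ell h),u\rangle\le\langle\hat G,u\rangle+2\bar mh\|u\|^2\le-P/2 .$$
The map $G$ is Lipschitz in time with constant $L_1=2DL|Q|$. Moreover $L_1h\|u\|\le\bar mh\|u\|^2+L_1^2h/(4\bar m)$. Therefore
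$$\langle G(p(t),t),u\rangle\le-P/4+L_1^2h/(4\bar m). \tag{6}$$
This proves the first inequality.

Next, $\gamma\le K_1(\|\hat G\|+h)$ for a constant $K_1\ge1$. If the points of $p(\ell h)$ are $r_0$-separated, this follows from Lemma A.1(d) and $\|p(t)-p(\ell h)\|\le\|\hat G\|/(4\bar m)$. Otherwise $\|\hat G\|\ge\gamma_0$ by Lemma A.1(b), while $\gamma\le2\bar mD$ always.

Now let $\gamma>Kvh$. For $K$ large enough,
$$\|\hat G\|\ge\gamma/(2K_1)\ge4\sqrt n\,\bar mvh .$$
The agent with the largest $\|\hat G_i\|$ then moves at speed $v$, so $P\ge v\gamma/(2K_1\sqrt n)$. Since $h<v\gamma/K$, enlarging $K$ in (6) gives the second inequality with $\zeta=1/(16K_1\sqrt n)$. ∎

### C. Time Spent Away from Critical Points

In this subsection $\nabla$ is the gradient in $x$.

**Proposition IV.4.** *Let $U\subset\mathbb R^N$ be bounded, open and definable, and consider a definable family of $C^1$ functions $E:(0,1)\times U\to\mathbb R$. There is a constant $C_0$ such that the following holds for every member $E$, every $\lambda>0$ and every $\rho\ge0$. Suppose that a locally Lipschitz curve $x:(0,1)\to U$ satisfies, almost everywhere,*
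$$\langle\nabla E,\dot x\rangle\le\begin{cases}-\lambda\|\nabla E\|&\text{if }\|\nabla E\|>\rho,\\ \rho&\text{otherwise.}\end{cases} \tag{7}$$
*Then $S=\{t:\|\nabla E(t,x(t))\|>\rho\}$ has measure at most $C_0/\lambda$. If $\rho=0$, then $S$ is covered by at most $C_0$ intervals of total length at most $C_0/\lambda$.*

*Proof.* The objects built in Steps 1 and 2 do not involve the curve $x$. They are definable jointly in $\rho$, $\lambda$ and the parameter of $E$. We write $O(1)$ for bounds that are uniform in all of these.

*Step 1: reparametrizing the values of $E$.* For $s\in E(t,U)$, let
$$\alpha(t,s)=\inf\{\|\nabla E(t,y)\|:y\in U,\ E(t,y)=s\}.$$
For each $t$, the function $\alpha(t,\cdot)$ has finitely many zeros. Otherwise it vanishes on an interval. There, (D1) gives a definable family of curves $y_\eta(s)\in U$, $\eta>0$, with $E(t,y_\eta(s))=s$ and $\|\nabla E(t,y_\eta(s))\|\le\eta$. Differentiating in $s$ gives $\|y_\eta'\|\ge1/\eta$, which contradicts (D2) as $\eta\to0$.

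Where $\alpha>0$, select $y(t,s)\in U$ definably with $E(t,y)=s$ and $\|\nabla E(t,y)\|\le2\alpha$. Define
$$w(t,s)=\min\Big\{2\sum_{j=1}^N|\partial_sy_j(t,s)|,\ \frac1\rho\Big\},\qquad\Psi(t,s)=\int_{-\infty}^sw(t,s')\,ds'.$$
Here $1/0=\infty$, and $w=0$ wherever $\partial_sy$ is undefined.

By (D2), for each $t$ the $s$-axis splits into $O(1)$ points and intervals. On each interval, $w$ equals $0$, $1/\rho$, or the derivative of a $C^1$ function $2\sum_j\pm y_j$. Thus $\Psi$ is a sum of $O(1)$ increments of definable functions, and so it is definable. It is continuous and nondecreasing in $s$, and $0\le\Psi\le O(1)$ by (D2).

Differentiating $E(t,y(t,s))=s$ gives $1\le2\alpha\|\partial_sy\|$. Hence, for each $t$ and all but finitely many $s$,
$$\partial_s\Psi=w,\qquad\rho w\le1,\qquad w\max\{\|\nabla E(t,z)\|,\rho\}\ge1\quad\text{whenever }E(t,z)=s. \tag{8}$$

Apply (D3), with $\mathcal N$ the set where (8) fails. It suffices to work on one of the resulting intervals $I$. Put $\psi_j(t)=\Psi(t,\sigma_j(t))$. The function $\Psi$ is jointly continuous on $I\times\mathbb R$. To see this at a point of a graph, use monotonicity to bound $\Psi$ between its values at two nearby levels off the graphs.

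*Step 2: the time dependence is integrable.* Put $\Phi(t,z)=\Psi(t,E(t,z))$, and define
$$g(t)=\sup\Big\{\frac{|\partial_t\Phi(t,z)|}{1+\|\nabla\Phi(t,z)\|}:E(t,z)\ne\sigma_j(t)\text{ for all }j\Big\},$$
$$g_j(t)=\sup\Big\{\frac{|\partial_tE(t,z)-\dot\sigma_j(t)|}{\|\nabla E(t,z)\|}:E(t,z)=\sigma_j(t),\ \nabla E(t,z)\ne0\Big\},$$
with $\sup\emptyset=0$.

Given $R>0$, select $z(t)$ definably on $\{g>0\}$ so that the first quotient is at least $\frac12\min\{g,R\}$. By the chain rule, outside finitely many times,
$$\tfrac12\min\{g,R\}\le\Big|\frac d{dt}\Phi(t,z(t))\Big|+\|\dot z\| .$$
By (D2), the integral of the right side is $O(1)$, uniformly in $R$. Letting $R\to\infty$ gives $\int_Ig=O(1)$.

Make the analogous selection for $g_j$. Differentiating $E(t,z(t))=\sigma_j(t)$ gives $\frac12\min\{g_j,R\}\le\|\dot z\|$, so $\int_Ig_j=O(1)$. Also $\int_I|\dot\psi_j|=O(1)$ by (D2). Therefore
$$\Gamma=g+\sum_j(g_j+|\dot\psi_j|)\qquad\text{satisfies}\qquad\int_I\Gamma=O(1).$$

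The set $\{\Gamma>\lambda/4\}$ has measure $O(1)/\lambda$ and $O(1)$ components. We discard it, and fix one of the $O(1)$ open intervals $I'$ that remain up to endpoints. On $I'$ we have $\Gamma\le\lambda/4$.

*Step 3: the measure bound.* Put
$$s(t)=E(t,x(t)),\qquad f(t)=\Psi(t,s(t)),\qquad Z=\{t\in I':s(t)=\sigma_j(t)\text{ for some }j\}.$$
At almost every time with $s=\sigma_j$, we have $\dot s=\dot\sigma_j$. If such a time were in $S$, then
$$\langle\nabla E,\dot x\rangle=\dot\sigma_j-\partial_tE\ge-\tfrac\lambda4\|\nabla E\|,$$
contrary to (7). Thus $|S\cap Z|=0$.

Off $Z$, the function $f$ is locally Lipschitz and $\dot f=\partial_t\Phi+w\langle\nabla E,\dot x\rangle$. On $S\setminus Z$, (8) gives $\|\nabla\Phi\|=w\|\nabla E\|\ge1$, so
$$\dot f\le(2\Gamma-\lambda)\|\nabla\Phi\|\le-\lambda/2. \tag{9}$$
At the other times off $Z$, (8) gives $\|\nabla\Phi\|\le w\rho\le1$, so $\dot f\le2\Gamma+1$. We claim that, for $t_1<t_2$ in $I'$,
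$$f(t_2)-f(t_1)\le-\frac\lambda2\,|S\cap[t_1,t_2]|+\int_{t_1}^{t_2}(2\Gamma+1). \tag{10}$$

The graphs are disjoint, so after subdividing we may assume that $s$ meets at most one of them on $[t_1,t_2]$. If it meets none, (10) follows by integration. If it meets $\sigma_j$, then $f-\psi_j$ is continuous and vanishes on $Z\cap[t_1,t_2]$. Its increment over $[t_1,t_2]$ is therefore the sum of its increments over the components of $[t_1,t_2]\setminus Z$. It follows that $f(t_2)-f(t_1)$ is at most the integral off $Z$ of the above bounds on $\dot f$, plus $\int_{Z\cap[t_1,t_2]}\dot\psi_j$. Since $|\dot\psi_j|\le\Gamma$ and $|S\cap Z|=0$, this proves (10).

As $0\le f\le O(1)$, we obtain $|S\cap I'|\le O(1)/\lambda$. Summing over all intervals and adding the discarded sets proves the measure bound.

*Step 4: the case $\rho=0$.* Now (8) gives $I'\setminus Z\subset S$. By (9), every $f-\psi_j$ is strictly decreasing on each component of $I'\setminus Z$. On the other hand, $f-\psi_j$ is nonnegative where $s\ge\sigma_j$ and nonpositive where $s\le\sigma_j$. So $s$ can neither leave $\sigma_j$ upward nor reach it from below, and each set $\{t\in I':s=\sigma_j\}$ is an interval.

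The open set $S$ misses the interior of that interval, because $|S\cap Z|=0$. Hence $S\cap I'$ is a union of $O(1)$ intervals. Adding the discarded components and all endpoints gives the required cover. ∎

### D. Proof of Theorem IV.1

*Existence.* Let $h>0$. During one period, agent $i$ covers at most the fraction $m_i/(2\bar m)\le1/2$ of the segment to its sampled centroid. This segment lies in the interior of its sampled cell. These interiors are disjoint, so the solution stays in $X$.

Let $h=0$. The right side of (3b) is bounded and upper semicontinuous, with nonempty compact convex values. Local solutions therefore exist from every point of $X$ [19, §7]. By Lemma IV.2, a maximal solution cannot end in finite time.

In what follows, take $C\ge6K_0K$ and put $\mu=\delta/(6K_0)$. Then $Kvh\le\mu\le1$, and Lemma A.1(c) gives
$$\mathcal T_\delta\subset\{\gamma>6\mu\}. \tag{11}$$

*Item 1.* By (5), $\frac d{dt}H\le\partial_tH+1$ almost everywhere, and $\frac d{dt}H\le\partial_tH-6\zeta v\mu$ almost everywhere on $\mathcal T_\delta$. Since $H$ and $\partial_tH$ are bounded, integration over $J$ gives the claim.

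For the other two items, choose a finite union $\Theta'$ of closed boxes that contains $\Theta$ in its interior and is such that $F$ is analytic near $Q\times\Theta'$. By (D4), the function
$$\mathcal H(p,\theta)=\int_Q\min_i\|q-p_i\|^2F(q,\theta)\,dq$$
is definable on $X\times\Theta'$. It is $C^1$ on $X\times\operatorname{int}\Theta'$.

*Item 2.* The signal need not be definable. We replace it by a polynomial on short windows and store the remainder in one additional coordinate.

Let $\tau=c_1\mu^{1/k}$, where $c_1\in(0,1]$ is a small constant, and write $t=t_0+\tau s$ with $s\in[0,1]$. Let $\Pi(s)$ be the Taylor polynomial of degree $k-1$ of $\theta(t_0+\tau s)$ at $s=0$. The remainder and its $s$-derivative have norm at most $L_\theta\tau^k$.

For $c_1$ small, $\Pi$ takes values in $\operatorname{int}\Theta'$. Moreover, the difference $F(q,\theta(t_0+\tau s))-F(q,\Pi(s))$ and its $s$-derivative are $O(\tau^k)$, uniformly in $q$ and $t_0$. Decreasing $c_1$, we may assume that
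$$R(p,s)=H(p,t_0+\tau s)-\mathcal H(p,\Pi(s))$$
satisfies $|R|,\ \|\nabla_pR\|,\ |\partial_sR|\le\mu$.

On $U=X\times(-2,2)$, define
$$E(s,p,\xi)=\mathcal H(p,\Pi(s))+\mu\xi,\qquad x(s)=\big(p(t),\ R(p(t),s)/\mu\big).$$
The functions $E$ belong to one definable family, parametrized by $\mu$ and the coefficients of $\Pi$. The curve $x$ is locally Lipschitz, and $E(s,x(s))=H(p(t),t)$. Differentiating this identity, and using $\nabla E=(G-\nabla_pR,\mu)$, we get
$$\langle\nabla E,x'\rangle=\tau\langle G,\dot p\rangle+\partial_sR,\qquad\big|\,\|\nabla E\|-\gamma\,\big|\le2\mu. \tag{12}$$

We show that $|\mathcal T_\delta\cap[t_0,t_0+\tau]|=O(1/v)$. This is immediate if $\zeta v\tau<1$, so assume $\zeta v\tau\ge1$. Set $\rho=4\mu$. By (5) and (12), almost everywhere,
$$\langle\nabla E,x'\rangle\le Kh+\mu\le\rho.$$
If $\|\nabla E\|>\rho$, then $\gamma\ge\|\nabla E\|/2>Kvh$, and so
$$\langle\nabla E,x'\rangle\le-\Big(\frac{\zeta v\tau}2-\frac14\Big)\|\nabla E\|\le-\frac{\zeta v\tau}4\|\nabla E\| .$$
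Thus (7) holds with $\lambda=\zeta v\tau/4$. By (11) and (12), $t\in\mathcal T_\delta$ implies $\|\nabla E\|>\rho$. Proposition IV.4 now gives
$$|\mathcal T_\delta\cap[t_0,t_0+\tau]|\le\tau C_0/\lambda=4C_0/(\zeta v).$$
At most $2/\tau=O(\delta^{-1/k})$ windows cover $J$, which proves item 2.

*Item 3.* Let $\Theta_0$ be the compact set of points whose forward orbit under $\Xi$ stays in $\Theta$. The flow $\varphi$ of $\Xi$ is analytic near $[0,1]\times\Theta_0$. Hence there is a finite union $A\supset\Theta_0$ of closed boxes such that $\varphi$ is analytic near $[0,1]\times A$ and maps this set into $\operatorname{int}\Theta'$.

The functions $E_a(s,p)=\mathcal H(p,\varphi(s,a))$, $a\in A$, form a definable family. It contains $H(p,t_0+s)$ for every $t_0\ge0$. By (5), condition (7) holds with $\rho=Kvh$ and $\lambda=\zeta v$. Proposition IV.4 and (11) give both assertions. ∎

## V. Limits of Performance for Speed-Limited Agents

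The bounds of this section hold for all trajectories, including those computed centrally with full knowledge of the future.

Let $n=2$, let $Q$ be the unit disc in $\mathbb C\cong\mathbb R^2$, and put
$$F(q,\theta)=1+\tfrac1{30}\big(\theta_1\operatorname{Re}q^2+\theta_2\operatorname{Im}q^2+2\theta_3\operatorname{Re}q^4\big).$$
On $\Theta=\{\theta_1^2+\theta_2^2\le1,\ |\theta_3|\le1\}$ we have $0.9\le F\le1.1$. We use the signals
$$\theta(t)=a(\cos\omega t,\ \sin\omega t,\ 1),\qquad0<a\le1,\quad\omega\ge1. \tag{13}$$
Call a curve in $X$ *$v$-admissible* if each $p_i$ is $v$-Lipschitz, and write $\operatorname{fr}(\delta)=\liminf_{T\to\infty}|\mathcal T_\delta\cap[0,T]|/T$.

**Theorem V.1.** *There are absolute constants $\delta_0,c_0>0$ such that the following holds in this setting for all $v\ge1$.*

1. *For the exosystem-driven density with $a=\omega=1$, every continuous curve in $X$ has $\limsup_{t\to\infty}e(t)\ge\delta_0$. Every $v$-admissible curve has $\operatorname{fr}(\delta_0)\ge c_0/v$. The same holds with $\delta_0/2$ in place of $\delta_0$ on every convex polygon in the disc whose area is close enough to $\pi$.*
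2. *For each $k\ge1$ and $\delta\in(0,\delta_0]$, there is a signal (13) whose first $k$ derivatives are bounded by one and for which every $v$-admissible curve has*
$$\operatorname{fr}(\delta)\ge c_0\min\Big\{1,\frac1{v\delta^{1/k}}\Big\}.$$

*Proof. Step 1: reduction to one angle.* Let $\nu=(p_1-p_2)/\|p_1-p_2\|$ have polar angle $\alpha$, and let $\nu^\perp$ be its rotation by $\pi/2$. Put $\beta=2\alpha$ and
$$f(\beta,t)=\sin(\beta-t)-\tfrac47\sin2\beta .$$
We claim that, for an absolute constant $K_2$,
$$a\,|f(\beta,\omega t)|\le K_2\,e. \tag{14}$$

The cells are separated by the line $\langle q,\nu\rangle=b$, where $2b=\langle p_1+p_2,\nu\rangle$. After exchanging the agents if necessary, $b\ge0$. The density is even in $q$, so $m_1c_1+m_2c_2=0$, and $m_2-m_1$ is the mass of the strip $|\langle q,\nu\rangle|\le b$. Chords of the disc have length at most $2$ and become shorter away from the center. This gives
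$$m_2-m_1\le1.1\cdot4b,\qquad m_2\ge0.9\,\pi\,\frac{1+b}2,\qquad0\le\langle c_1,\nu\rangle\le\frac{11}9\cdot\frac{1+b}2 .$$
Therefore
$$\langle c_1+c_2,\nu\rangle=\langle c_1,\nu\rangle\frac{m_2-m_1}{m_2}\le\Big(\frac{11}9\Big)^2\frac{4b}\pi\le1.91\,b .$$
Comparing with $\langle p_1+p_2,\nu\rangle=2b$ gives $b\le25e$. Also $|\langle c_1-c_2,\nu^\perp\rangle|\le2e$, because $p_1-p_2$ is parallel to $\nu$.

Moving the dividing line to the origin changes the centroids by $O(b)$. Indeed, the masses are bounded below when $b\le1/2$, and the statement is trivial when $b>1/2$. The two half-discs have mass $\pi/2$ and centroids $\pm c^0$, so $|\langle c^0,\nu^\perp\rangle|=O(e)$.

The integral $\int_{-\pi/2}^{\pi/2}\sin u\sin ju\,du$ equals $4/3$ for $j=2$ and $-8/15$ for $j=4$. Polar coordinates then give
$$\frac\pi2\langle c^0,\nu^\perp\rangle=\frac a{30}\Big(-\frac4{15}\sin(2\alpha-\omega t)+\frac{16}{105}\sin4\alpha\Big)=-\frac{2a}{225}f(\beta,\omega t).$$
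This proves (14).

*Step 2: the zeros of $f$ cannot be followed.* Fix $\xi\in(0,\pi/4)$ so small that
$$\Delta=2\big(\arcsin(\tfrac47\sin2\xi)-\xi\big)>0.$$
This is possible because $8/7>1$. Fix $0<\eta<\min\{1/14,\Delta/8\}$. We claim that every continuous function $\beta(t)$ on an interval of length $3\pi$ satisfies $|f(\beta(t),t)|\ge2\eta$ at some time.

Suppose not. Then $|\sin(\beta-t)|<5/7$ throughout, so $|\beta-t-j\pi|<\pi/2$ for one fixed integer $j$. Since $\arcsin$ is $2$-Lipschitz on $[-5/7,5/7]$,
$$|t-\Lambda(\beta(t))|\le4\eta,\qquad\text{where }\Lambda(\beta)=\beta-j\pi-(-1)^j\arcsin(\tfrac47\sin2\beta).$$
Over the interval, $\beta$ increases by more than $2\pi$. So there are $\beta_0\in j\pi/2+\pi\mathbb Z$ and times $t'<t''$ with $\beta(t')=\beta_0-\xi$ and $\beta(t'')=\beta_0+\xi$. But $\Lambda(\beta_0+\xi)-\Lambda(\beta_0-\xi)=-\Delta$. Hence $t''-t'\le-\Delta+8\eta<0$, a contradiction.

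*Step 3: the speed limit.* Take $\chi$ as in Lemma A.1 with $\phi_-=0.9$ and $\phi_+=1.1$, and set $\delta_0=\frac12\min\{\eta/K_2,\chi/4\}$. Along a continuous curve in $X$, choose $\beta$ continuously. By Step 2, every interval of length $3\pi/\omega$ contains a time $t_1$ with $|f(\beta(t_1),\omega t_1)|\ge2\eta$. Together with (14), this proves the first assertion of item 1.

Now let the curve be $v$-admissible. Lemma A.1(a) gives $\|c_1-c_2\|\ge2\chi$. There are two cases.

- If $\|p_1-p_2\|\le\chi$ at $t_1$, this distance stays at most $3\chi/2$ for a time $\chi/(4v)$. During that time $e\ge\chi/4$.
- Otherwise the distance stays at least $\chi/2$ for a time $\chi/(4v)$. During that time $|\dot\beta|\le8v/\chi$, so $|\frac d{dt}f(\beta,\omega t)|\le24v/\chi+\omega$. By (14), $e\ge a\eta/K_2$ as long as $|f|\ge\eta$.

In both cases $e>a\delta_0$ on $[t_1,t_1+c'/(v+\omega)]$, for an absolute constant $c'\in(0,1]$. Every window of length $4\pi/\omega$ contains such an interval, so
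$$\operatorname{fr}(a\delta_0)\ge\frac{c'\omega}{4\pi(v+\omega)} .$$
The choice $a=\omega=1$ gives item 1 on the disc. The choice $a=\delta/\delta_0$ and $\omega=a^{-1/k}$ gives item 2, since $\|\theta^{(j)}\|=a\omega^j\le1$ for $j\le k$ and $\omega\ge\delta_0\delta^{-1/k}$.

Finally, let $e'$ be the error on a convex polygon in the disc of area close to $\pi$. Its width is at least one, so its two centroids are at distance at least $\chi$. If $\|p_1-p_2\|\le\chi/2$, then $e'\ge\chi/4$. Otherwise both cells in the disc have area bounded below, and $|e'-e|\le\delta_0/2$ once the omitted area is small enough. So $e>\delta_0$ implies $e'>\delta_0/2$. ∎

Thus the three orders in Theorem IV.1 are optimal in the worst case, the first by taking $k=1$. For the density in item 1, no algorithm achieves $e(t)\to0$. In particular, (2) has no solution in $X$ defined for all time, and neither does the closed loop of [5].

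## VI. The Role of the Invertibility Hypothesis

In this section we assume that $m_i$ and $c_i$ are $C^1$ on $X\times\mathbb R_{\ge0}$, so that $M$ is defined and continuous. We first show that nondegeneracy along a single trajectory removes the error entirely. Put
$$z(p,t)=p-c(p,t)-\exp(-\kappa t)\big(p(0)-c(p(0),0)\big),$$
and consider
$$\dot p_i\in-v\,\mathrm{Sgn}\big((M^\top z)_i\big). \tag{15}$$
Agent $i$ can evaluate (15) once each neighbor $j$ has sent it the vector $(\partial c_j/\partial p_i)^\top z_j$. The law therefore uses 2-hop position information, as in [3], but needs no inner iteration and no knowledge of $\partial_t\phi$. The next proof is a standard sliding-mode argument [10]. Item 1 applies it to a squared centroid error like that of [5].

**Proposition VI.1.**

1. *Let $\bar p:\mathbb R_{\ge0}\to X$ be a $C^1$ solution of (2). Suppose that $M(\bar p(t),t)$ is invertible and $\max_i\|\dot{\bar p}_i(t)\|<v$ for all $t$. Then $\bar p$ is the unique solution of (15) from $\bar p(0)$.*
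2. *Let $p^*$ be a $C^1$ curve of CVTs on $[t_0,t_1)$, where $t_1\le\infty$. Suppose that $\nabla_p^2H\succ0$ along it and $\max_i\|\dot p_i^*\|<v$. Then every solution of (3b) with $p(t_0)=p^*(t_0)$ equals $p^*$ on $[t_0,t_1)$.*

*Proof.* In both cases, by continuity, it suffices to show that a solution which agrees with the reference curve at some time continues to agree with it for a short while.

For item 1, equation (2) gives $z(\bar p(t),t)=0$, so $\bar p$ solves (15). Near a point of its graph, $M=\partial z/\partial p$ is invertible, and the zero set of $z$ is that graph. The field $u=-M^{-1}\partial_tz$ is continuous there and equals $\dot{\bar p}$ on the graph. Hence $\|u_i\|<v$ nearby. Along any solution in this neighborhood,
$$\frac d{dt}\frac{\|z\|^2}2=\langle M^\top z,\dot p-u\rangle\le-\sum_i(v-\|u_i\|)\,\|(M^\top z)_i\|\le0 .$$
So $z$ remains zero.

For item 2, put
$$W(y,t)=H(p^*(t)+y,t)-H(p^*(t),t)=\int_0^1\langle G(p^*(t)+\xi y,t),y\rangle\,d\xi .$$
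Locally uniformly in $t$, for small $y\ne0$ we have $W>0$ and $\|y\|=O(\|G(p^*+y,t)\|)$. The $t$-derivative of $G(p^*(t)+y,t)$ is continuous and vanishes at $y=0$, so $\partial_tW=o(\|y\|)$. With $y=p-p^*$ small, this gives
$$\frac d{dt}W\le-\sum_i(v-\|\dot p_i^*\|)\,\|G_i\|+o(\|G\|)\le0 .$$
So $W$ remains zero. ∎

Apart from the case of equality, the speed condition is necessary for any $v$-admissible curve to reproduce the reference. Our last result shows that invertibility at all configurations is not available for planar or spatial teams.

**Proposition VI.2.** *If $d\ge2$ and $n\ge2$, then for every $t$ there is $p\in X$ with $\det M(p,t)=0$.*

*Proof.* Freeze $t$ and suppose otherwise. Since $d\ge2$, the set $X$ is connected, so $\det M$ has constant sign. At a CVT, $\nabla_p^2H=2\operatorname{diag}(m_iI_d)M$. Hence all CVTs are nondegenerate critical points, and their Morse indices have the same parity. By Lemma A.1(c), there are finitely many of them, and $\|G\|$ is bounded below outside any neighborhood of this finite set.

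The flow $\dot p=-G$ is forward complete in $X$ by Lemma IV.2. Its speed is bounded and $\int_0^\infty\|G\|^2<\infty$ along each orbit, so each orbit converges to a CVT. Thus $X$ is the union of the stable manifolds of the CVTs. The stable manifold of a point of index $j$ is a countable union of $C^1$ submanifolds of codimension $j$. It follows that some CVT has index zero, and hence that all indices are even.

Relabeling the agents gives a second CVT of index zero. The basins of the CVTs of index zero are open and disjoint, so their union is disconnected. Its complement in $X$ is relatively closed and is a countable union of $C^1$ submanifolds of codimension at least two. Such a set cannot disconnect $X$. ∎

## VII. Conclusions

A 1-hop saturated Lloyd law tracks centroidal configurations through degeneracies without collisions. For analytic density families, the fraction of time with error above $\delta\ge Cvh$ is $O(1/(v\delta^{1/k}))$ when the parameter has $k$ bounded derivatives, and $O(1/v)$ when it comes from an analytic exosystem. Two agents in the plane show that these orders cannot be improved.

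The constants in these two bounds depend on the number of agents and are not explicit. Exact tracking refers to ideal sliding motion, while the sampled law has the tolerance $Cvh$. As in earlier work, the CVTs that are tracked need not be global minimizers of the coverage cost.

## Appendix

Call $p$ *$r$-separated* if $\|p_i-p_j\|\ge r$ for all $i\ne j$.

**Lemma A.1.** *Let $\chi=2^{-d-1}\phi_-/\phi_+$. There are positive constants $r_0,\gamma_0,L_0$ and $K_0\ge1$, depending only on $Q,n,\phi_\pm$, such that the following holds for all $p\in X$ and $t\ge0$.*

*(a) If $l$ is affine and nonnegative on $V_i$, then $l(c_i)\ge\chi\max_{V_i}l$. In particular, $c_i$ is at distance at least $\chi|V_i|/D^{d-1}$ from every hyperplane that has $V_i$ on one side.*

*(b) If $p$ is not $r_0$-separated, then $\|G\|\ge\gamma_0$.*

*(c) $\|p-c\|\le K_0\|G\|$. Moreover, the configurations with $\|G\|$ small enough lie in a fixed compact subset of $X$.*

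*(d) If $p$ is $r_0$-separated and $p'\in X$, then $\|G(p',t)-G(p,t)\|\le L_0\|p'-p\|$.*

*Proof.* (a) Shrink $V_i$ by the factor $1/2$ about a maximizer of $l$. The resulting subset of $V_i$ has volume $2^{-d}|V_i|$, and $l\ge\frac12\max_{V_i}l$ on it. This gives the first claim. The second follows because the width of $V_i$ in any direction is at least $|V_i|/D^{d-1}$.

(b) Otherwise there is a sequence of configurations, and of densities between $\phi_-$ and $\phi_+$, along which $G\to0$, all positions converge, and at least two agents tend to the same point $q^*$. The cells of the agents tending to $q^*$ eventually cover a fixed neighborhood of $q^*$ in $Q$. Along a subsequence one of them, $V_i$, has volume bounded below, so $\|p_i-c_i\|\to0$.

Let $j$ be another agent tending to $q^*$. By (a), the distance from $c_i$ to the bisector of $p_i$ and $p_j$ is bounded below. The distance from $p_i$ to this bisector tends to zero, a contradiction.

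(c) We may assume $r_0\le D$. If $p$ is $r_0$-separated, then $V_i$ contains the image of $Q$ under the homothety of ratio $r_0/(2D)$ about $p_i$. All masses are then bounded below, and the inequality follows from $G_i=2m_i(p_i-c_i)$. If $p$ is not $r_0$-separated, use (b) and $\|p-c\|\le\sqrt nD$.

If $\|G\|<\gamma_0$, the points are $r_0$-separated, and by (a) the centroids are at distance bounded below from $\partial Q$. When $\|G\|$ is small enough, so are the points themselves. This gives the compact set.

(d) On $Q$, the affine function $\|q-p_i\|^2-\|q-p_j\|^2$ changes by at most $4D\|p'-p\|$ when $p$ is replaced by $p'$. Its gradient in $q$ has norm at least $2r_0$. Hence the symmetric difference of $V_i(p)$ and $V_i(p')$ lies in $n-1$ slabs, each of width at most $4D\|p'-p\|/r_0$. The claim follows from $G_i=2\int_{V_i}(p_i-q)\phi\,dq$. ∎
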